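\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]

\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\E{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\Hb{{\mathbb H}}
\def\Pc{{\mathcal P}}
\def\Hc{{\mathcal H}}
\def\Fc{{\mathcal F}}
\def\Ec{{\mathcal E}}
\def\1{{\mathbf 1}}
\def\pa{\partial}
\def\e{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title[The partial Hessian of the value function]{Everywhere existence of the partial Hessian for a class of Bellman equations on the Wasserstein space}
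\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the value function of a control problem on the Wasserstein space is twice differentiable along translations at every measure, before the terminal time. We assume smooth bounded data, a decay condition on the costs, dynamics that do not depend on the law, and a state-independent, uniformly nondegenerate common noise whose volatility may be controlled. No convexity and no idiosyncratic noise are needed, and the value function may fail to be differentiable in the measure. It follows that the fully nonlinear Bellman equation holds at every point, with one-sided first-order derivatives. The partial Hessian is upper semicontinuous, and an example on the two-dimensional torus shows that it can be discontinuous. The proof combines the Evans--Krylov theorem with a martingale argument that compares different scales along almost optimal trajectories.
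\end{abstract}

\maketitle

\section{Introduction}

In this paper, we study the second-order regularity of the value function associated with the Bellman equation
\begin{align}\label{eq:hjb}
-\pa_t v=\inf_{a\in A}\Big\{f(\mu,a)&+\int \Big(b(x,a)\cdot D_\mu v+\frac12\Tr\big(\sigma\sigma^\top(x,a)D_{x\mu}v\big)\Big)\,\mu(dx)\\
&+\frac12\Tr\big(\tilde\sigma\tilde\sigma^\top(a)\,\Hc v\big)\Big\},\qquad (t,\mu)\in(0,T)\times\Pc_2(E),\notag
\end{align}
where $E$ is $\R^d$ or the torus, and
\[
\Hc v(t,\mu):=D^2_z\,v\big(t,(I_d+z)_\sharp\mu\big)\big|_{z=0}
\]
is the partial Hessian. Suppose that the data are regular and that $\tilde\sigma\tilde\sigma^\top$ is uniformly positive definite, as in Assumption~\ref{ass}. We show that $\Hc v$ exists at \emph{every} point, including the points where $D_\mu v$ does not, and that \eqref{eq:hjb} holds at every point once the first-order derivatives are read as one-sided ones; see Theorem~\ref{thm:main}. Moreover, $v$ is a classical solution on any open set where $D_\mu v$ and $D_{x\mu}v$ exist and are continuous, and $\Hc v$ is locally H\"older continuous if the control moves the measure only by translations; see Theorem~\ref{thm:cont}. In general $\Hc v$ is only upper semicontinuous, as an example on $\T^2$ shows; see Proposition~\ref{prop:example}.

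The question comes from the work of Bayraktar, Ekren and Zhang \cite{BEZ}. They observed that, in a control problem with partial observation, second derivatives in the measure enter the Bellman equation only through the $d\times d$ matrix $\Hc v$. They introduced partially $C^2$-regular functions, used them as test functions, and characterized the value function as the unique viscosity solution. It is natural to ask whether the value function itself has a partial Hessian. To our knowledge, this has not been addressed, and we do not know of a counterpart of Theorem~\ref{thm:main} for degenerate Bellman equations in finite dimension.

Let us explain the main difficulties. Equation \eqref{eq:hjb} is elliptic in $d$ directions and is a first-order Hamilton--Jacobi equation in all the others, so shocks do occur. On the orbit $z\mapsto (I_d+z)_\sharp\mu$, the first-order terms act as a bounded source with no known modulus of continuity. They have the same parabolic scaling as $\Hc v$, so they do not vanish in a blow-up, and Schauder-type perturbation \cite{Caf,Wang} does not apply. There are two issues: $(i)$ to show that $v$ is close to a quadratic polynomial in $z$ at small scales, and $(ii)$ to show that this polynomial does not keep changing with the scale.

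For the first, we use the derivative in $\mu$ of the cost of an almost optimal control. Up to a bounded drift it is a bounded martingale in a Hilbert space, so it is almost constant over most ranges of time scales. At such a scale $v$ lies, up to small errors, below the solution of a uniformly parabolic Bellman equation on $\R^d$, and touches it along the controlled trajectory. The Evans--Krylov theorem then provides the polynomial. This yields no summable bound on the change of the polynomial from one scale to the next. For the second issue we therefore compare two scales $\rho\le r$ directly. By dynamic programming, the Hessian at scale $\rho$ is almost a submartingale along the trajectory. Its average over a time $r^2$ can be read from the quadratic variation of the gradient of $v$ in $z$, and it is close to the Hessian at scale $r$. This one-sided comparison, Theorem~\ref{thm:two}, forces convergence.

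We next discuss related work. The trace of $\Hc$ is the partial Laplacian of Chow and Gangbo \cite{CG}; see also \cite{GMS}. Comparison principles for equations with common noise were further developed in \cite{CTQ,DJS,BEHZ1,BCEQTZ,BEHZ2}. Classical solutions of master equations with a constant common noise were obtained in \cite{CDLL} under monotonicity and with nondegenerate idiosyncratic noise, and $C^{1,1}$ bounds for lifted value functions were obtained in \cite{SW} under convexity. Without convexity, and without common noise, the value function of mean field control is smooth on an open dense set \cite{CS}. For degenerate Bellman equations, bounds on second derivatives in the nondegenerate directions are classical; see \cite[Chapter 4]{Kry} and, in Hilbert spaces, \cite{Lions}. Partial $C^{1,\alpha}$ regularity for equations with delay is proved in \cite{RS,dFS}. The classical bound, which we reproduce in Lemma~\ref{lem:v}, gives $\Hc v$ at almost every point of each orbit. The relation between adjoint processes and superjets that we use comes from the stochastic maximum principle \cite[Chapter 5]{YZ}. Taking a supremum over measures to obtain a function on $\R^d$ is borrowed from the proof of Ishii's lemma in \cite{BEZ}. The division into $(i)$ and $(ii)$ is familiar from the everywhere differentiability of infinity harmonic functions \cite{ES}, although the arguments are different.

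The paper is organized as follows. Section 2 introduces the metric and the derivatives. Section 3 states the main results, and Section 4 applies them to control with partial observation. Section 5 collects preliminary estimates. The two-scale estimate, the regularity theorems and the results of Section 4 are proved in Sections 6, 7 and 8.

\medskip
\noindent{\bf Notation.} Throughout, $E=\R^d$ or $E=\T^d=(\R/2\pi\mathbb Z)^d$, and $\Pc_2(E)$ is the set of probability measures on $E$ with finite second moment. We write $\la\varphi,\mu\ra=\int\varphi\,d\mu$ and $\tau_z\mu=(I_d+z)_\sharp\mu$ for $z\in\R^d$. We set $\Theta=(0,T)\times\Pc_2(E)$. The canonical basis of $\R^d$ is $(e_i)$, and matrices carry the Frobenius norm. The norm of the Sobolev space $\Hb_j=H^j(E)$ is $\|\cdot\|_j$. We fix an integer $k>d/2+2$, so that $\Hb_k\subset C^2_b(E)$. Constants $C$ depend only on $T$ and the data, unless stated otherwise.

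\section{Metrics and derivatives on the space of measures}

\subsection{The metric}
As in \cite{SY,BEZ}, we use the negative Sobolev distance
\[
\|\mu-\nu\|:=\sup\{\la\varphi,\mu-\nu\ra:\ \|\varphi\|_k\le1\}.
\]
It is bounded, invariant under translations, and at most $CW_1(\mu,\nu)$. In particular $\|\tau_z\mu-\mu\|\le C|z|$, and continuity or semicontinuity for $\|\cdot\|$ implies the same property for $W_2$.

\subsection{First-order derivatives}
A function $u:\Pc_2(E)\to\R$ has a linear derivative at $\mu$ if there is a continuous function $u'(\mu)$ on $E$, of at most quadratic growth, such that
\[
\lim_{h\downarrow0}\frac{u(\mu+h(\nu-\mu))-u(\mu)}{h}=\la u'(\mu),\nu-\mu\ra\qquad\text{for all }\nu\in\Pc_2(E).
\]
We then set $D_\mu u=D_xu'$ and $D_{x\mu}u=D^2_xu'$ when these exist.

\subsection{Derivatives along translations}
The partial gradient $\nabla u(\mu)$ is the gradient of $z\mapsto u(\tau_z\mu)$ at $z=0$. The partial Hessian $\Hc u(\mu)$ is the derivative of $z\mapsto\nabla u(\tau_z\mu)$ at $z=0$. Neither requires a linear derivative. For $r>0$ and $e\in\R^d$ we set
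\begin{align*}
\Delta_ru(\mu;e)&:=r^{-2}\big(u(\tau_{re}\mu)-u(\mu)-r\nabla u(\mu)\cdot e\big),\\
(\Hc_ru(\mu))_{ij}&:=\Delta_ru(\mu;e_i+e_j)-\Delta_ru(\mu;e_i)-\Delta_ru(\mu;e_j),\\
\Ec_ru(\mu)&:=\sup_{|e|\le2}\Big|\Delta_ru(\mu;e)-\frac12\Hc_ru(\mu)e\cdot e\Big|.
\end{align*}
Thus $\Hc_ru$ is a matrix of second differences of $u$, and $\Ec_ru$ measures how far $u$ is from being quadratic at scale $r$. The next definition is the local form of \cite[Definition 2.2]{BEZ}.

\begin{definition}
A continuous function $u$ is a partially $C^2$-regular solution of \eqref{eq:hjb} in a $W_2$-open set $O\subset\Theta$ if $\pa_tu$, $\nabla u$, $\Hc u$, $D_\mu u$ and $D_{x\mu}u$ exist and are jointly continuous in $O$, the last two have at most quadratic growth in $x$, and \eqref{eq:hjb} holds in $O$.
\end{definition}

\section{The control problem and our main results}

\subsection{The value function and its reachable gradients}
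Let $A$ be a compact metric space. Let $W$ be a canonical Brownian motion with filtration $(\Fc_s)$, and let $V$ be an independent Brownian motion. A control is an $A$-valued $(\Fc_s)$-progressively measurable process $\alpha$. The coefficients do not depend on time, so we start all processes at time $0$:
\begin{equation}\label{eq:sde}
dX_s=b(X_s,\alpha_s)\,ds+\sigma(X_s,\alpha_s)\,dV_s+\tilde\sigma(\alpha_s)\,dW_s,\qquad m_s:=\mathcal L(X_s\,|\,\Fc_s),
\end{equation}
where $X_0$ has law $\mu$ and is independent of $(V,W)$. We define
\[
J(t,\mu,\alpha):=\E\Big[\int_0^{T-t}f(m_s,\alpha_s)\,ds+g(m_{T-t})\Big],\qquad v(t,\mu):=\inf_\alpha J(t,\mu,\alpha).
\]

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] The functions $b,\sigma$ and their $x$-derivatives up to order $k+2$ are bounded and continuous on $E\times A$.
\item[(ii)] The functions $f:\Pc_2(E)\times A\to\R$ and $g:\Pc_2(E)\to\R$ are bounded and continuous. They have linear derivatives $f'(\mu,a)$ and $g'(\mu)$ that are bounded in $\Hb_{k+2}$, continuous in $a$ with values in $\Hb_k$, and satisfy
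\[
\|f'(\mu,a)-f'(\nu,a)\|_k+\|g'(\mu)-g'(\nu)\|_k\le C\|\mu-\nu\|.
\]
If $E=\R^d$, then also $|f'(\mu,a)(x)|+|g'(\mu)(x)|\le C(1+|x|)^{-d}$.
\item[(iii)] The function $\tilde\sigma$ is continuous, and $\tilde\sigma\tilde\sigma^\top(a)\ge\lambda I_d$ for some $\lambda>0$ and all $a\in A$.
\end{itemize}
\end{assumption}

This assumption is in force throughout the paper. If $X^x$ solves \eqref{eq:sde} with $X_0=x$, then $J(t,\cdot,\alpha)$ has the linear derivative
\begin{equation}\label{eq:Jprime}
J'(t,\mu,\alpha)(x):=\E\Big[\int_0^{T-t}f'(m_s,\alpha_s)(X^x_s)\,ds+g'(m_{T-t})(X^x_{T-t})\Big].
\end{equation}

\begin{definition}
The set $\pa v(t,\mu)$ of reachable gradients consists of all limits in $\Hb_k$ of sequences $J'(t,\mu,\alpha^n)$ such that $J(t,\mu,\alpha^n)\to v(t,\mu)$.
\end{definition}

By Lemma~\ref{lem:v} below, $\pa v(t,\mu)$ is nonempty and compact, and $\nabla v$ exists everywhere. We also set
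\begin{align*}
L^a_z\varphi(x)&:=b(x+z,a)\cdot D\varphi(x)+\frac12\Tr\big(\sigma\sigma^\top(x+z,a)D^2\varphi(x)\big),\\
K(a,\mu,p,M)&:=f(\mu,a)+\la L^a_0p,\mu\ra+\frac12\Tr\big(\tilde\sigma\tilde\sigma^\top(a)M\big).
\end{align*}

\subsection{A two-scale estimate}
Our main technical result says that any sufficiently long list of separated scales controls all smaller scales from above. Its proof is given in Section~\ref{s:two}.

\begin{thm}\label{thm:two}
Under Assumption~\ref{ass}, for every $\e>0$ there are $\delta\in(0,1)$ and $N\in\mathbb N$ with the following property. Let $(t,\mu)\in\Theta$ and $p\in\pa v(t,\mu)$, and let $r_1,\dots,r_N,\rho>0$ satisfy
\[
r_1\le\delta\min\{1,\sqrt{T-t}\},\qquad r_{i+1}\le\delta r_i,\qquad\rho\le r_N.
\]
Then there is $r\in\{r_1,\dots,r_N\}$ such that $\Ec_rv(t,\mu)\le\e$ and
\begin{equation}\label{eq:two}
v(t,\tau_z\nu)\le v(t,\mu)+\la p,\nu-\mu\ra+\nabla v(t,\mu)\cdot z+\frac12\Hc_rv(t,\mu)z\cdot z+\e\rho^2
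\end{equation}
whenever $|z|\le\rho$ and $\|\nu-\mu\|\le\rho^2$.
\end{thm}

\subsection{Regularity of the value function}
The following theorem is the main result of the paper. It and Theorem~\ref{thm:cont} are proved in Section~\ref{s:reg}.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, the following statements hold.
\begin{itemize}
\item[(i)] The partial Hessian $\Hc v$ exists at every point of $\Theta$ and is bounded. For each $e\in\R^d$, the function $\Hc v\,e\cdot e$ is upper semicontinuous on $\Theta$.
\item[(ii)] For every $(t,\mu)\in\Theta$, as $|z|+\|\nu-\mu\|\to0$,
\begin{align}\label{eq:exp}
v(t,\tau_z\nu)=v(t,\mu)&+\nabla v(t,\mu)\cdot z+\frac12\Hc v(t,\mu)z\cdot z\\
&+\min_{p\in\pa v(t,\mu)}\la p,\nu-\mu\ra+o\big(|z|^2+\|\nu-\mu\|\big).\notag
\end{align}
\item[(iii)] For every $(t,\mu)\in\Theta$, the left derivative in time satisfies
\begin{equation}\label{eq:pointwise}
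-\pa_t^-v(t,\mu)=\min_{p\in\pa v(t,\mu)}\ \min_{a\in A}K\big(a,\mu,p,\Hc v(t,\mu)\big).
\end{equation}
\end{itemize}
\end{thm}

\begin{thm}\label{thm:cont}
Under Assumption~\ref{ass}, the following statements hold.
\begin{itemize}
\item[(i)] Let $(t,\mu)\in\Theta$. If $\mu$ has full support and $v(t,\cdot)$ has a linear derivative at $\mu$, then $\pa_tv(t,\mu)$ exists and $\Hc v$ is continuous at $(t,\mu)$.
\item[(ii)] If $D_\mu v$ and $D_{x\mu}v$ exist and are jointly continuous in an open set $O\subset\Theta$, then $v$ is a partially $C^2$-regular solution of \eqref{eq:hjb} in $O$.
\item[(iii)] Suppose that $b(x,a)=b_1(x)+b_2(a)$ and that $\sigma$ does not depend on $a$. There is $\vartheta>0$, depending only on $d$ and the ellipticity constants of $\tilde\sigma\tilde\sigma^\top$, such that for $0<t,t'\le T'<T$,
\[
|\Hc v(t,\mu)-\Hc v(t',\mu')|\le C_{T'}\big(|t-t'|+\|\mu-\mu'\|\big)^{\vartheta}.
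\]
\end{itemize}
\end{thm}

\begin{rmk}
\begin{itemize}
\item[(i)] In \eqref{eq:exp} the matrix does not depend on $p$. In this sense, all branches of $v$ that meet at a shock have the same partial Hessian there.
\item[(ii)] Assumption~\ref{ass}(iii) cannot be dropped. On $\T$, take $b=\sigma=\tilde\sigma=g=0$, $A=[-1,1]$ and $f(\mu,a)=a\la\sin,\mu\ra$. Then $v(t,\delta_z)=-(T-t)|\sin z|$.
\item[(iii)] The set $A$ may be a compact family of smooth feedback maps, so the results cover mean field control over such a family with nonconvex costs. We do not treat coefficients $b,\sigma,\tilde\sigma$ that depend on the law, or a common noise that depends on the state.
\end{itemize}
\end{rmk}

\section{Application to stochastic control with partial observation}\label{s:app}

In \cite[Section 4]{BEZ}, the controller observes only $W$ and minimizes
\[
\E\Big[\int_0^{T-t}f_0(X_s,\alpha_s)\,ds+g_0(X_{T-t})\Big].
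\]
This is the case $f(\mu,a)=\la f_0(\cdot,a),\mu\ra$ and $g(\mu)=\la g_0,\mu\ra$. Assumption 4.1 of \cite{BEZ} requires in particular that the data be bounded and continuous, that $b$ and $\sigma$ have $d+7$ bounded derivatives in $x$, and that $f_0,g_0$ and their first $d+7$ derivatives decay exponentially, uniformly in $a$. The proofs of the next two statements are in Section~\ref{s:appproof}.

\begin{thm}\label{thm:app}
Suppose that \cite[Assumption 4.1]{BEZ} holds and that $\tilde\sigma\tilde\sigma^\top(a)$ is invertible for every $a$. Then the value function, which is the viscosity solution identified in \cite[Theorem 4.1]{BEZ}, satisfies the conclusions of Theorems~\ref{thm:main} and~\ref{thm:cont} on $(0,T)\times\Pc_2(\R^d)$.
\end{thm}

Upper semicontinuity in Theorem~\ref{thm:main} cannot be improved to continuity under Assumption~\ref{ass}. The following partially observed problem has an uncontrolled common noise and a nondegenerate idiosyncratic noise. Let $E=\T^2$, let $A=[-1,1]\times\T^2$ with elements $(a,\phi)$, and set
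\begin{gather*}
b=0,\qquad\sigma=\operatorname{diag}\big(\sqrt{4+2a},\sqrt{4-2a}\big),\qquad\tilde\sigma=I_2,\qquad g_0=0,\\
f_0(x,a,\phi)=-4\cos(x_1-\phi_1)-4\cos(x_2-\phi_2)+\sin2x_1.
\end{gather*}
For $|\eta|,|\iota|\le1/4$, let $\mu_{\eta,\iota}$ have the density
\[
1+\frac{1+\eta}4\cos x_1+\frac{1-\eta}4\cos x_2+\iota\cos2x_1
\]
with respect to the uniform probability measure.

\begin{proposition}\label{prop:example}
For every $t\in(0,T)$ we have $\Hc v(t,\mu_{0,0})=0$, and there are $(\eta_n,\iota_n)\to(0,0)$ such that
\[
\Tr\Hc v(t,\mu_{\eta_n,\iota_n})\longrightarrow-2\int_0^{T-t}e^{-2s}\sinh s\,ds<0.
\]
Moreover, $v(t,\cdot)$ has no linear derivative at $\mu_{0,0}$.
\end{proposition}

\section{Auxiliary results}

\subsection{The moving frame}
Given $\mu$ and $\alpha$, we set
\[
Z_s=Z^\alpha_s:=\int_0^s\tilde\sigma(\alpha_u)\,dW_u,\qquad\nu_s:=\tau_{-Z_s}m_s.
\]
Conditionally on $W$, the process $X-Z$ is a diffusion with generator $L^{\alpha_s}_{Z_s}$. We denote its transition operators by $P_{s,u}$, $s\le u$. They are $\Fc_u$-measurable.

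\begin{lemma}\label{lem:flow}
Almost surely, for $0\le s\le u\le T$ and $0\le j\le k+2$,
\begin{equation}\label{eq:P}
\|P_{s,u}\varphi\|_j\le C\|\varphi\|_j,\qquad\|P_{s,u}\varphi-\varphi\|_k\le C(u-s)\|\varphi\|_{k+2}.
\end{equation}
Write the conditional law started from $\tau_z\nu$, with the same control, as $m'_s=\tau_{z+Z_s}\nu'_s$. Then $d\la\varphi,\nu'_s\ra=\la L^{\alpha_s}_{z+Z_s}\varphi,\nu'_s\ra\,ds$ for $\varphi\in C_b^2$, and
\begin{equation}\label{eq:flow}
\|\nu'_u-\nu'_s\|\le C_0(u-s),\qquad\|\nu'_s-\nu_s\|\le C\big(\|\nu-\mu\|+\sqrt s\,|z|\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix the path of $W$. The derivatives of the diffusion in its starting point have bounded moments, so $|D^jP_{s,u}\varphi|^2\le C\sum_{i\le j}P_{s,u}(|D^i\varphi|^2)$ for $\varphi\in C_c^\infty$. Integrating the backward Kolmogorov equation by parts gives $\int P_{s,u}\psi\,dx\le C\int\psi\,dx$ for $\psi\ge0$. This proves the first bound in \eqref{eq:P}. It\^o's formula gives the second one, the equation for $\nu'$, and the first bound in \eqref{eq:flow}. Finally, changing the initial law from $\mu$ to $\nu$ moves $\nu_s$ by at most $C\|\nu-\mu\|$, by \eqref{eq:P}. Shifting the coefficients by $z$ moves it by at most $C\sqrt s|z|$ in $W_1$, by synchronous coupling.
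\end{proof}

\subsection{The costate}
The map $\mu\mapsto m_s$ is linear. Hence \eqref{eq:P} and Assumption~\ref{ass}(ii) show that $J$ is Lipschitz in $\mu$, uniformly in $(t,\alpha)$, and that
\begin{equation}\label{eq:JC11}
\big|J(t,\nu,\alpha)-J(t,\mu,\alpha)-\la J'(t,\mu,\alpha),\nu-\mu\ra\big|\le C\|\nu-\mu\|^2.
\end{equation}
Freezing the path of $W$ on $[0,s]$ turns $(t,\mu,\alpha)$ into a \emph{restarted} triple $(t+s,m_s,\alpha^s)$. Conditional expectations given $\Fc_s$ are almost surely expectations for this triple; see \cite{CTT}. Conditioning in this way, and pasting almost optimal controls over a countable partition of $\Pc_2(E)$ into small sets, gives the dynamic programming principle
\begin{equation}\label{eq:dpp}
v(t,\mu)=\inf_\alpha\E\Big[\int_0^sf(m_u,\alpha_u)\,du+v(t+s,m_s)\Big],\qquad0\le s\le T-t.
\end{equation}

Fix $(t,\mu,\alpha)$. The \emph{gap} is $\gamma_s:=J(t+s,m_s,\alpha^s)-v(t+s,m_s)\ge0$. By \eqref{eq:dpp},
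\begin{equation}\label{eq:gap}
0\le\E\Big[\int_0^sf(m_u,\alpha_u)\,du+v(t+s,m_s)\Big]-v(t,\mu)=\gamma_0-\E\gamma_s\le\gamma_0.
\end{equation}
The \emph{costate}, written in the moving frame, is
\[
p_s:=\E\Big[\int_s^{T-t}P_{s,u}\big\{f'(m_u,\alpha_u)(\cdot+Z_u)\big\}\,du+P_{s,T-t}\big\{g'(m_{T-t})(\cdot+Z_{T-t})\big\}\,\Big|\,\Fc_s\Big].
\]
Thus $p_0=J'(t,\mu,\alpha)$ and $\|p_s\|_{k+2}\le C$. We also set
\[
\pi_s:=\la Dp_s,\nu_s\ra,\qquad\Gamma_s:=\la D^2p_s,\nu_s\ra.
\]
The triple restarted at time $s$ has costate $u\mapsto p_{s+u}(\cdot-Z_s)$, and its process $\pi$ is $u\mapsto\pi_{s+u}$. Applying \eqref{eq:JC11} to it, we obtain, for all $\nu$,
\begin{equation}\label{eq:touch}
v(t+s,\tau_{Z_s}\nu)\le v(t+s,m_s)+\gamma_s+\la p_s,\nu-\nu_s\ra+C\|\nu-\nu_s\|^2.
\end{equation}

\begin{lemma}\label{lem:mart}
For $0\le s\le u\le T-t$,
\begin{equation}\label{eq:mart}
\|\E[p_u|\Fc_s]-p_s\|_k+|\E[\pi_u|\Fc_s]-\pi_s|+|\E[\Gamma_u|\Fc_s]-\Gamma_s|\le C(u-s).
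\end{equation}
There is a nondecreasing function $\mathsf e:[0,T-t]\to[0,C]$, depending on $(t,\mu,\alpha)$, such that
\begin{equation}\label{eq:energy}
\E\|p_u-p_s\|_k^2\le\mathsf e(u)-\mathsf e(s).
\end{equation}
\end{lemma}

\begin{proof}
By the tower property, $p_s=\E[P_{s,u}p_u|\Fc_s]+O(u-s)$ in $\Hb_k$, and \eqref{eq:P} gives the first bound in \eqref{eq:mart}. The other two follow, because $\|\nu_u-\nu_s\|\le C_0(u-s)$, $\|p_u\|_{k+2}\le C$ and $\Hb_k\subset C_b^2$. Expanding the square and using \eqref{eq:mart}, we get \eqref{eq:energy} with $\mathsf e(s)=\E\|p_s\|_k^2+Cs$.
\end{proof}

\subsection{First estimates on the value function}

\begin{lemma}\label{lem:v}
\begin{itemize}
\item[(i)] We have $|v(t,\mu)-v(t',\mu')|\le C(|t-t'|+\|\mu-\mu'\|)$.
\item[(ii)] The function $z\mapsto v(t,\tau_z\mu)$ is of class $C^{1,1}$, and
\begin{gather}
|\nabla v(t,\tau_z\mu)-\nabla v(t',\mu')|\le C\big(|z|+|t-t'|^{1/2}+\|\mu-\mu'\|^{1/2}\big),\label{eq:grad}\\
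|\pi_s-\nabla v(t+s,m_s)|^2\le C\gamma_s.\label{eq:pi}
\end{gather}
In particular $|\Hc_rv|+\Ec_rv\le C$, and $\la Dp,\mu\ra=\nabla v(t,\mu)$ for all $p\in\pa v(t,\mu)$.
\item[(iii)] The function $t\mapsto v(t,\mu)$ is locally semiconcave on $(0,T)$, uniformly in $\mu$. Hence $\pa_t^-v$ exists and is upper semicontinuous on $\Theta$.
\item[(iv)] The sets $\pa v(t,\mu)$ are nonempty and lie in a fixed compact subset of $\Hb_k$ that is bounded in $\Hb_{k+2}$. The map $\pa v$ has a closed graph.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Only the time variable remains to be treated. For $s\le u$ we have $\E\|m_u-m_s\|^2\le C(u-s)$, and It\^o's formula gives $|\E\la g'(m_s),m_u-m_s\ra|\le C(u-s)$. Hence $J$ is Lipschitz in $t$, uniformly in $(\mu,\alpha)$.

(ii) Let $w(z)=v(t,\tau_z\mu)$. By \eqref{eq:touch},
\begin{equation}\label{eq:sc}
w(z)\le w(0)+\gamma_0+\pi_0\cdot z+C|z|^2.
\end{equation}
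Add this for $\pm z$ and let $\gamma_0\to0$. Since $\mu$ is arbitrary, $D^2w\le CI_d$. For $t<T$, we use a constant control $a$ in \eqref{eq:dpp}, together with (i) and \eqref{eq:flow}, to get $w(z)\le\E\,w(z+\tilde\sigma(a)W_s)+Cs$. Thus $\Tr(\tilde\sigma\tilde\sigma^\top(a)D^2w)\ge-C$ in the sense of distributions, and ellipticity gives $|D^2w|\le C$. This bound extends to $t=T$ by continuity. Interpolating it with (i) gives \eqref{eq:grad}. Combining it with \eqref{eq:sc} gives \eqref{eq:pi} for $s=0$, and we restart to treat general $s$.

(iii) Put $h=\sqrt{T-t}$ and rescale time to $[0,1]$. The class of controls no longer depends on $h$, the running cost is multiplied by $h^2$, and
\[
dX^h=h^2b\,ds+h\sigma\,dV+h\tilde\sigma\,dW.
\]
The first two derivatives of $X^h$ in $h$ have bounded moments, uniformly in the control. In particular $\E\|m_s^{h'}-m_s^h\|^2\le C|h'-h|^2$. Expanding $f$ and $g$ to first order at $m^h_s$, we see that the cost is Lipschitz and semiconcave in $h$, uniformly in $(\mu,\alpha)$. The same is then true of $v$. Locally, $\pa_t^-v$ is the infimum over small $s>0$ of the continuous functions $s^{-1}(v(t,\mu)-v(t-s,\mu))+C's$, where $C'$ is a local semiconcavity constant.

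(iv) The functions $J'$ are bounded in $\Hb_{k+2}$. On $\R^d$ they are also bounded by $C(1+|x|)^{-d}$, since $X^x-x$ has bounded moments. They therefore form a relatively compact subset of $\Hb_k$. By \eqref{eq:P} and Assumption~\ref{ass}(ii),
\[
\|J'(t,\mu,\alpha)-J'(t',\mu',\alpha)\|_k\le C\big(|t-t'|^{1/2}+\|\mu-\mu'\|\big).
\]
If $(t_n,\mu_n)\to(t,\mu)$, then controls that are $1/n$-optimal at $(t_n,\mu_n)$ form a minimizing sequence at $(t,\mu)$. The graph is therefore closed.
\end{proof}

\subsection{Two finite-dimensional facts}
We use the Evans--Krylov theorem in the following form \cite{Kry2,Wang}. Let $F$ be a concave, uniformly elliptic function of symmetric matrices, and let $U$ be a bounded continuous viscosity solution of $\pa_sU+F(D^2U)=0$ in $(-1,1)\times\{|z|<2\}$. Then the $C^{1+\kappa/2,2+\kappa}$ norm of $U$ on $[0,1/2]\times\{|z|\le1\}$ is at most $C(\sup|U|+|F(0)|)$. Here $\kappa\in(0,1)$ and $C$ depend only on $d$ and the ellipticity constants.

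\begin{lemma}\label{lem:EK}
Let $\theta>0$, and let $\ell:A\to\R$ and $H:\R^d\to\R$ be continuous, with $|\ell|\le C_1$ and $|H(z)|\le C_1(\theta+|z|^2)$. Define
\begin{equation}\label{eq:U}
U(s,z):=\inf_\beta\E\Big[\int_0^{\theta-s}\ell(\beta_u)\,du+H(z+Z^\beta_{\theta-s})\Big],
\end{equation}
where the infimum is over all controls. There is a polynomial $q(s,z)=q_0+q_1\cdot z+cs+\frac12Mz\cdot z$, with $M$ symmetric and $|c|+|M|\le C$, such that
\[
|U(s,z)-q(s,z)|\le C\theta^{-\kappa/2}(s+|z|^2)^{1+\kappa/2}\qquad\text{on }[0,\theta/2]\times\R^d.
\]
Here $C$ also depends on $C_1$.
\end{lemma}

\begin{proof}
By Brownian scaling we may take $\theta=1$. On $(-1,1)\times\R^d$, the function $U$ is continuous and bounded by $C(1+|z|^2)$. It is a viscosity solution of the equation above with $F(M)=\min_a\{\frac12\Tr(\tilde\sigma\tilde\sigma^\top(a)M)+\ell(a)\}$. Let $q$ be its parabolic Taylor polynomial at the origin. The bound follows from the Evans--Krylov theorem for $|z|\le1$, and from the growth of $U$ and $q$ for $|z|\ge1$.
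\end{proof}

\begin{lemma}\label{lem:support}
For $h\in(0,1)$ there is $c_h\in(0,1)$ such that $\Pb(|Z^\alpha_{hr^2}-z|\le hr)\ge c_h$ for all controls $\alpha$, all $r>0$ and all $|z|\le2r$.
\end{lemma}

\begin{proof}
By scaling, let $r=1$. Set $\psi_s=(h^2-|Z_s-sz/h|^2)^+$. By It\^o's formula, the drift of $\psi^3$ is at least $12\lambda\psi(h^2-\psi)-C_h\psi^2\ge-C_h'\psi^3$. Hence $\E\psi_h^3\ge e^{-C_h'h}h^6$, while $\psi\le h^2$.
\end{proof}

\section{Proof of the two-scale estimate}\label{s:two}

We first treat a single scale at which the costate hardly moves. The parameter $\omega$ below is the size of the allowed perturbations of the measure. We need it to be much larger than $r^2$, because translations do not commute with the dynamics.

\begin{lemma}\label{lem:flat}
For every $\e>0$ there are an integer $S\ge2$ and $\delta_0\in(0,1)$ with the following property. Let $(t,\mu,\alpha)$ and $r,\omega>0$ satisfy $t+Sr^2<T$ and
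\begin{equation}\label{eq:hyp}
r^2\le\omega\le\delta_0r,\qquad\gamma_0\le\delta_0r^2,\qquad\omega\,\E\|p_{Sr^2}-p_0\|_k\le\delta_0r^2.
\end{equation}
Then:
\begin{itemize}
\item[(a)] $\Ec_rv(t,\mu)\le\e$;
\item[(b)] for $|z|\le r$ and $\|\nu-\mu\|\le\omega$,
\[
v(t,\tau_z\nu)\le v(t,\mu)+\la p_0,\nu-\mu\ra+\pi_0\cdot z+\frac12\Hc_rv(t,\mu)z\cdot z+\e r^2;
\]
\item[(c)] $\E\big|\pi_{r^2}-\pi_0-\Hc_rv(t,\mu)Z_{r^2}\big|^2\le\e^2r^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We choose $S$ first and $\delta_0$ afterwards. Constants $C$ do not depend on $S$, and $\eta$ denotes a number of the form $C(S)\delta_0$ that may change from line to line. Note that $r\le\delta_0$. Set $\theta=Sr^2$ and
\begin{align*}
\Phi(s,z,\nu)&:=v(t+s,\tau_z\nu)-v(t,\mu)-\la p_0,\nu-\mu\ra-\nabla v(t,\mu)\cdot z,\\
B_s&:=\{\nu\in\Pc_2(E):\ \|\nu-\mu\|\le\omega+C_0s\}.
\end{align*}
For small $\delta_0$, the radius of $B_\theta$ is at most $r$.

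\medskip
{\it Step 1: A finite-dimensional upper bound.} Define
\[
\ell(a):=f(\mu,a)+\la L_0^ap_0,\mu\ra,\qquad H(z):=\sup_{\nu\in B_\theta}\Phi(\theta,z,\nu).
\]
For $\nu\in B_\theta$, \eqref{eq:pi} gives $|\la Dp_0,\nu\ra-\nabla v(t,\mu)|\le Cr$. Lemma~\ref{lem:v}(i) and \eqref{eq:touch} at time $0$ then yield $H(z)\le C(\theta+|z|^2)$. Taking $\nu=\mu$ yields $H(z)\ge-C(\theta+|z|^2)$. Moreover $H$ is semiconvex by Lemma~\ref{lem:v}(ii), hence continuous. Let $U$ be given by \eqref{eq:U}.

For $\nu\in B_\theta$ and $\zeta\in\R^d$ we have
\begin{equation}\label{eq:freeze}
\big|f(\tau_\zeta\nu,a)+\la L^a_\zeta p_0,\nu\ra-\ell(a)\big|\le C(|\zeta|+r).
\end{equation}
Let $\nu\in B_s$, and run any control $\beta$ from $\tau_z\nu$. The conditional law is $\tau_{z+Z^\beta_u}\nu'_u$, with $\nu'_u\in B_{s+u}$ by \eqref{eq:flow}. We combine \eqref{eq:dpp}, the equation for $\la p_0,\nu'_u\ra$, the identity $\E Z^\beta_u=0$ and \eqref{eq:freeze}, and minimize over $\beta$. This gives
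\begin{equation}\label{eq:upper}
\Phi(s,z,\nu)\le U(s,z)+\eta r(r+|z|),\qquad0\le s\le\theta,\quad\nu\in B_s.
\end{equation}

\medskip
{\it Step 2: The bound is almost attained along $\alpha$.} The same computation, with \eqref{eq:gap} in place of \eqref{eq:dpp}, gives
\begin{equation}\label{eq:along}
\Big|\E\Big[\Phi(s,Z_s,\nu_s)+\int_0^s\ell(\alpha_u)\,du\Big]\Big|\le\eta r^2,\qquad0\le s\le\theta.
\end{equation}
Every $\nu\in B_\theta$ satisfies $\|\nu-\nu_\theta\|\le CS\omega$. Hence \eqref{eq:touch} at time $\theta$ implies
\[
H(Z_\theta)\le\Phi(\theta,Z_\theta,\nu_\theta)+\gamma_\theta+CS\omega\|p_\theta-p_0\|_k+CS^2\omega^2.
\]
By \eqref{eq:hyp} and \eqref{eq:gap}, the last three terms have expectation at most $\eta r^2$. Using the restarted control in \eqref{eq:U}, and then \eqref{eq:along} at times $\theta$ and $s$, we obtain
\begin{equation}\label{eq:contact}
\E\,U(s,Z_s)\le\E\Big[\int_s^\theta\ell(\alpha_u)\,du+H(Z_\theta)\Big]\le\E\,\Phi(s,Z_s,\nu_s)+\eta r^2.
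\end{equation}

\medskip
{\it Step 3: Replacing $U$ by a polynomial.} Let $q$ be given by Lemma~\ref{lem:EK}. Then
\[
|U-q|\le CS^{-\kappa/2}(r^2+|z|^3/r)\qquad\text{on }[0,r^2]\times\R^d.
\]
Since $|\Phi(0,z,\mu)|\le C|z|^2$, \eqref{eq:upper} and \eqref{eq:contact} at $s=0$ give $|q_0|\le\eta r^2$, and $q_1\cdot z\ge-C|z|^2-\eta r^2$ for $|z|\le r$. Hence $|q_1|\le C\sqrt\eta\,r$. Given $\e_1\in(0,1)$, we can therefore choose $S$, and then $\delta_0$, so that
\[
R(s,z,\nu):=cs+\frac12Mz\cdot z+\e_1(r^2+|z|^3/r)-\Phi(s,z,\nu)
\]
satisfies, for $0\le s\le r^2$,
\begin{equation}\label{eq:R}
R(s,z,\nu)\ge0\quad\text{for }z\in\R^d,\ \nu\in B_s,\qquad\E\,R(s,Z_s,\nu_s)\le C\e_1r^2.
\end{equation}

\medskip
{\it Step 4: Conclusion.} Let $h\in(0,1)$ and $|z|\le2r$. On the event $\{|Z_{hr^2}-z|\le hr\}$, Lemma~\ref{lem:v} gives $R(0,z,\mu)\le R(hr^2,Z_{hr^2},\nu_{hr^2})+Chr^2$. By \eqref{eq:R} and Lemma~\ref{lem:support}, we get $0\le R(0,z,\mu)\le C(h+\e_1/c_h)r^2$. Since $\Phi(0,re,\mu)=r^2\Delta_rv(t,\mu;e)$, this yields
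\begin{equation}\label{eq:MM}
\Ec_rv(t,\mu)+|\Hc_rv(t,\mu)-M|\le C(h+\e_1/c_h).
\end{equation}
The right-hand side is as small as we wish if we choose $h$ and then $\e_1$. This proves (a). Statement (b) follows from $R(0,z,\nu)\ge0$, \eqref{eq:MM} and \eqref{eq:pi}.

The function $R(r^2,\cdot,\nu_{r^2})$ is nonnegative, and its Hessian is bounded by $C(1+|z|/r)$. A step of length $\sqrt{\e_1}\,r$ against its gradient shows that
\[
|D_zR|\le\frac{R}{\sqrt{\e_1}\,r}+C\sqrt{\e_1}\,(r+|z|).
\]
Evaluate this at $z=Z_{r^2}$ and use \eqref{eq:R}. We find that
\[
\xi:=\nabla v(t+r^2,m_{r^2})-\nabla v(t,\mu)-MZ_{r^2}
\]
satisfies $\E|\xi|\le C\sqrt{\e_1}\,r$. Also $|\xi|\le C(r+|Z_{r^2}|)$ by \eqref{eq:grad}. Thus $\E|\xi|^2\le(\E|\xi|\,\E|\xi|^3)^{1/2}\le C\e_1^{1/4}r^2$. Statement (c) now follows from \eqref{eq:pi}, \eqref{eq:gap} and \eqref{eq:MM}.
\end{proof}

The proof of Theorem~\ref{thm:two} has four steps. In Step 1 we select a scale $r$ at which the costate hardly moves. In Step 2 we check that Lemma~\ref{lem:flat} applies at scale $r$, and also at scale $\rho$ at most times. In Step 3 we show that the matrices at the two scales agree on average. In Step 4 we carry the upper bound back to the initial point.

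\begin{proof}[Proof of Theorem~\ref{thm:two}]
It suffices to prove the conclusions with $C\e$ in place of $\e$, for $\e<1$. Let $S$ and $\delta_0$ be given by Lemma~\ref{lem:flat}. The number $\delta<1/(S+2)$ will be small in terms of $\e$, $S$ and $\delta_0$.

\medskip
{\it Step 1: Choice of the scale.} Choose a control with
\begin{equation}\label{eq:choice}
\gamma_0\le\delta\rho^2,\qquad\|p_0-p\|_k\le\e.
\end{equation}
The $N$ intervals $[\delta r_i^2,(S+2)r_i^2]$ are disjoint and contained in $[0,T-t)$. If $N\ge C/\delta$, Lemma~\ref{lem:mart} provides $r\in\{r_1,\dots,r_N\}$ with
\begin{equation}\label{eq:pigeon}
\mathsf e\big((S+2)r^2\big)-\mathsf e(\delta r^2)\le\delta.
\end{equation}
After increasing $\rho$ by a factor of at most $2$, we may assume that $n=r^2/\rho^2$ is a positive integer. Set $s_j=\delta r^2+j\rho^2$ and
\[
\bar M:=\Hc_rv(t+s_0,m_{s_0}),\qquad M_j:=\Hc_\rho v(t+s_j,m_{s_j}).
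\]
All sums below are over $0\le j<n$. Fix $|z|\le\rho$ and $\|\nu-\mu\|\le\rho^2$, and let $m'_s=\tau_{z+Z_s}\nu'_s$ be as in Lemma~\ref{lem:flow}. By \eqref{eq:flow}, there is $C_2\ge1$ such that
\begin{equation}\label{eq:width}
\|\nu'_s-\nu_s\|\le\omega:=C_2r\rho\qquad\text{for }s\le s_n.
\end{equation}
For small $\delta$ we have $\rho^2\le\omega\le\delta_0\rho$ and $r\le\delta_0$.

\medskip
{\it Step 2: Good events.} Let $G\in\Fc_{s_0}$ be the event that the triple restarted at $s_0$ satisfies \eqref{eq:hyp} with scale $r$ and width $r^2$. Let $G_j\in\Fc_{s_j}$ be the event that the triple restarted at $s_j$ satisfies \eqref{eq:hyp} with scale $\rho$ and width $\omega$. By \eqref{eq:gap}, $\E\gamma_{s_j}\le\delta\rho^2$. By \eqref{eq:energy} and \eqref{eq:pigeon}, $\E\|p_{s_0+Sr^2}-p_{s_0}\|_k\le\sqrt\delta$, and
\[
\frac\omega n\sum_j\E\|p_{s_{j+S}}-p_{s_j}\|_k\le\omega\Big(\frac{S\delta}n\Big)^{1/2}=C_2\sqrt{S\delta}\,\rho^2.
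\]
Markov's inequality now gives, for small $\delta$,
\begin{equation}\label{eq:good}
\Pb(G^c)+\frac1n\sum_j\Pb(G_j^c)\le\e.
\end{equation}
Next, \eqref{eq:grad} and \eqref{eq:flow} imply
\[
\E\sup_{|e|\le2}|\Delta_rv(t+s_0,m_{s_0};e)-\Delta_rv(t,\mu;e)|\le\frac Cr\,\E\big[\sqrt{s_0}+|Z_{s_0}|\big]\le C\sqrt\delta.
\]
Using Lemma~\ref{lem:flat}(a) on $G$, we conclude that
\begin{equation}\label{eq:start}
\Ec_rv(t,\mu)+\E|\bar M-\Hc_rv(t,\mu)|\le C\e.
\end{equation}

\medskip
{\it Step 3: The two scales agree on average.} Let
\[
\xi_j:=\pi_{s_{j+1}}-\pi_{s_j}-\bar M(Z_{s_{j+1}}-Z_{s_j}).
\]
By \eqref{eq:mart}, $|\E[\xi_j|\Fc_{s_j}]|\le C\rho^2$. Orthogonality of martingale increments and Lemma~\ref{lem:flat}(c) at scale $r$ give
\[
\sum_j\E\big[\1_G|\xi_j|^2\big]\le2\,\E\Big[\1_G\Big|\sum_j\xi_j\Big|^2\Big]+Cr^4\le2\e^2r^2+Cr^4.
\]
On $G_j$, ellipticity and Lemma~\ref{lem:flat}(c) at scale $\rho$ give
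\[
\lambda\rho^2|M_j-\bar M|^2\le\E\big[|(M_j-\bar M)(Z_{s_{j+1}}-Z_{s_j})|^2\,\big|\,\Fc_{s_j}\big]\le2\,\E\big[|\xi_j|^2\,\big|\,\Fc_{s_j}\big]+2\e^2\rho^2.
\]
We integrate over $G\cap G_j$, sum over $j$ and divide by $n\rho^2=r^2$. All the matrices are bounded, so \eqref{eq:good} and \eqref{eq:start} yield
\begin{equation}\label{eq:average}
\frac1n\sum_j\E|M_j-\Hc_rv(t,\mu)|\le C\e.
\end{equation}

\medskip
{\it Step 4: Returning to the initial point.} For $s\le s_n$, set
\begin{align*}
Y_s&:=v(t+s,m'_s)-v(t+s,m_s),\qquad\Xi_s:=\la p_s,\tau_z\nu'_s-\nu_s\ra,\\
\Psi_s&:=Y_s-\la p_s,\nu'_s-\nu_s\ra-\pi_s\cdot z.
\end{align*}
Both $\tau_z\nu'_s$ and $\nu_s$ evolve under the operators $P$. The definition of the costate therefore gives
\[
\Xi_0=\E\Big[\int_0^s\la f'(m_u,\alpha_u),m'_u-m_u\ra\,du+\Xi_s\Big].
\]
Apply \eqref{eq:dpp} to $m'$ and \eqref{eq:gap} to $m$. Since $\|m'_u-m_u\|\le C\rho$, Assumption~\ref{ass}(ii) yields
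\[
Y_0-\Xi_0\le\E[Y_s-\Xi_s]+\gamma_0+Cs\rho^2.
\]
By Taylor's formula and \eqref{eq:width}, $\Psi_s=Y_s-\Xi_s+\frac12\Gamma_sz\cdot z+O(r\rho^2)$. Since $|\E\Gamma_s-\Gamma_0|\le Cs$, it follows that
\[
\Psi_0\le\E\Psi_{s_j}+C\delta\rho^2,\qquad0\le j<n.
\]
By \eqref{eq:touch}, we always have $\Psi_{s_j}\le\gamma_{s_j}+C\rho^2$. On $G_j$, Lemma~\ref{lem:flat}(b), applied to the measure $\tau_{Z_{s_j}}\nu'_{s_j}$, gives $\Psi_{s_j}\le\frac12M_jz\cdot z+\e\rho^2$. Averaging over $j$ and using \eqref{eq:good} and \eqref{eq:average}, we obtain
\[
\Psi_0\le\frac12\Hc_rv(t,\mu)z\cdot z+C\e\rho^2.
\]
Finally, \eqref{eq:choice} and \eqref{eq:pi} allow us to replace $(p_0,\pi_0)$ by $(p,\nabla v(t,\mu))$ in $\Psi_0$, at a cost of $C\e\rho^2$. This proves \eqref{eq:two}.
\end{proof}

\section{Proof of the regularity results}\label{s:reg}

Theorem~\ref{thm:two} bounds the upper limit of the second difference quotients by their lower limit, which gives the partial Hessian. The expansion follows from the same estimate. Inserting it into the dynamic programming principle gives the equation.

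\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\it Step 1: Existence and semicontinuity.} Taking $\nu=\mu$ in Theorem~\ref{thm:two}, we get
\begin{equation}\label{eq:mono}
\Delta_\rho v(t,\mu;e)\le\max_{i\le N}\Delta_{r_i}v(t,\mu;e)+2\e,\qquad|e|\le1,\quad\rho\le r_N.
\end{equation}
Fix $e$, and choose $r_1,\dots,r_N$ from a sequence along which $\Delta_rv(t,\mu;e)$ tends to its lower limit as $r\to0$. Then \eqref{eq:mono} shows that the upper and lower limits coincide. The functions $\Delta_rv(t,\mu;\cdot)$ are bounded in $C^{1,1}$ on the unit ball, so they converge there in $C^1$. Theorem~\ref{thm:two} also gives $\liminf_{r\to0}\Ec_rv(t,\mu)=0$. The limit is thus a quadratic form $\frac12Me\cdot e$, with $M$ symmetric. Convergence of the gradients means that
\[
\nabla v(t,\tau_z\mu)=\nabla v(t,\mu)+Mz+o(|z|).
\]
Hence $\Hc v(t,\mu)=M=\lim_{r\to0}\Hc_rv(t,\mu)$, and $|M|\le C$.

Now let $\rho\to0$ in \eqref{eq:mono}. For fixed scales, the right-hand side is continuous in $(t,\mu)$, so
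\[
\limsup_{(t',\mu')\to(t,\mu)}\frac12\Hc v(t',\mu')e\cdot e\le\max_{i\le N}\Delta_{r_i}v(t,\mu;e)+2\e.
\]
Letting $r_1\to0$ and then $\e\to0$ proves upper semicontinuity.

\medskip
{\it Step 2: The expansion.} Fix scales so small that $|\Hc_{r_i}v(t,\mu)-\Hc v(t,\mu)|\le\e$ for all $i$. Apply \eqref{eq:two} with $\rho^2=|z|^2+\|\nu-\mu\|$ and with $p$ minimizing $\la p,\nu-\mu\ra$. This gives the upper bound in \eqref{eq:exp}. For the lower bound, take $\hat p\in\pa v(t,\tau_z\nu)$. By \eqref{eq:JC11},
\[
v(t,\tau_z\nu)\ge v(t,\tau_z\mu)+\la\hat p(\cdot+z),\nu-\mu\ra-C\|\nu-\mu\|^2.
\]
By Lemma~\ref{lem:v}(iv), the distance in $\Hb_k$ from $\hat p(\cdot+z)$ to $\pa v(t,\mu)$ tends to $0$. We conclude by expanding $v(t,\tau_z\mu)$ with Step 1.

\medskip
{\it Step 3: The equation.} By \eqref{eq:dpp},
\[
v(t-h,\mu)=\inf_\alpha\E\Big[\int_0^hf(m_s,\alpha_s)\,ds+v(t,\tau_{Z_h}\nu_h)\Big].
\]
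The remainder in \eqref{eq:exp} is bounded by $C(|z|^2+\|\nu-\mu\|)$ for all $(z,\nu)$. Since $\|\nu_h-\mu\|\le C_0h$ and $\E|Z_h|^4\le Ch^2$, its expectation at $(Z_h,\nu_h)$ is $o(h)$, uniformly in $\alpha$. Using the equation for $\nu_s$ and It\^o's isometry, we obtain
\[
v(t-h,\mu)-v(t,\mu)=\inf_\alpha\E\Big[\min_{p\in\pa v(t,\mu)}\int_0^hK\big(\alpha_s,\mu,p,\Hc v(t,\mu)\big)\,ds\Big]+o(h).
\]
The infimum is at least $h$ times the right-hand side of \eqref{eq:pointwise}, and a constant control attains this value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
{\it Step 1: A criterion for continuity.} For $y=(t,\mu)$, set
\[
F(y,M):=\min_{p\in\pa v(y)}\min_{a\in A}K(a,\mu,p,M).
\]
This function is uniformly Lipschitz in $M$. Suppose that $y_n\to y$ and $F(y_n,M)\to F(y,M)$ for every $M$. Let $M_\infty$ be the limit of $\Hc v(y_n)$ along a subsequence. By Theorem~\ref{thm:main}(i), $M_\infty\le\Hc v(y)$. By \eqref{eq:pointwise}, Lemma~\ref{lem:v}(iii) and ellipticity,
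\begin{align*}
F(y,M_\infty)=-\lim_n\pa_t^-v(y_n)\ge-\pa_t^-v(y)&=F(y,\Hc v(y))\\
&\ge F(y,M_\infty)+\frac\lambda2\Tr\big(\Hc v(y)-M_\infty\big).
\end{align*}
Hence $\Hc v(y_n)\to\Hc v(y)$ and $\pa_t^-v(y_n)\to\pa_t^-v(y)$. If this holds for every sequence $y_n\to y$, then $\pa_tv(y)$ exists, because $v$ is Lipschitz in time.

\medskip
{\it Step 2: Proof of (i) and (ii).} Suppose that $v(t,\cdot)$ has a linear derivative $v'$ at $\mu$. By \eqref{eq:exp},
\[
\min_{p\in\pa v(t,\mu)}\la p-v',\nu-\mu\ra=0\qquad\text{for all }\nu.
\]
Taking $\nu=\delta_x$, we see that each $p-v'$ is bounded below by its $\mu$-mean. It therefore attains its minimum at every point of the support of $\mu$. Taking $\nu$ with full support, we see that $p-v'$ is constant for at least one $p$.

If $\mu$ has full support, all elements of $\pa v(t,\mu)$ thus differ by constants. By Lemma~\ref{lem:v}(iv), $F(\cdot,M)$ is continuous at $(t,\mu)$, and Step 1 gives (i). For general $\mu$, we have $Dp=Dv'$ and $D^2p\ge D^2v'$ on the support of $\mu$, so $F(y,M)=\min_aK(a,\mu,v',M)$. Under the hypothesis of (ii), $Dv'$ and $D^2v'$ are bounded and jointly continuous. Hence $F(\cdot,M)$ is continuous in $O$, and Step 1 and \eqref{eq:pointwise} give (ii).

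\medskip
{\it Step 3: Proof of (iii).} In this step, $L_z$ denotes the generator with coefficients $b_1(\cdot+z)$ and $\sigma(\cdot+z)$. Let $\bar\nu_s$ be the deterministic flow of laws for $L_0$, started from $\mu$. Under a control $\beta$, the conditional law started from $\tau_z\mu$ is $\tau_{\zeta_s}\hat\nu_s$, where
\[
\zeta_s=z+Z^\beta_s+\int_0^sb_2(\beta_u)\,du
\]
and $\hat\nu$ is the flow for $L_{\zeta_s}$, started from $\mu$. Since $\|(L_\zeta-L_0)\varphi\|_\infty\le C|\zeta|\|\varphi\|_k$, Duhamel's formula and \eqref{eq:P} give $\|\hat\nu_s-\bar\nu_s\|\le C\int_0^s|\zeta_u|\,du$.

Let $t\le T'$ and $r^2\le\min\{1,T-T'\}$. Define $U$ by \eqref{eq:U} with
\[
\theta=r^2,\qquad\ell(a)=f(\mu,a)+b_2(a)\cdot\nabla v(t,\mu),\qquad H(z)=v(t+r^2,\tau_z\bar\nu_{r^2}).
\]
By \eqref{eq:dpp}, Lemma~\ref{lem:v}(i) and \eqref{eq:grad},
\[
|v(t,\tau_z\mu)-U(0,z)|\le Cr^3\qquad\text{for }|z|\le2r.
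\]
Up to an affine function, $H$ is bounded by $C|z|^2$, and adding an affine function to $H$ adds the same function to $U$. By Lemma~\ref{lem:EK}, there is thus a quadratic polynomial $q$ such that, for $\rho\le r$,
\[
\sup_{|z|\le2\rho}|v(t,\tau_z\mu)-q(z)|\le C\big(r^3+r^{-\kappa}\rho^{2+\kappa}\big).
\]
For small $\rho$, take $r=\rho^{(2+\kappa)/(3+\kappa)}$ and $\kappa'=\kappa/(3+\kappa)$. The right-hand side becomes $C\rho^{2+\kappa'}$, so $\Hc_\rho v$ and $\Hc_{\rho/2}v$ both lie within $C\rho^{\kappa'}$ of $D^2q$. Summing over dyadic scales gives $|\Hc v-\Hc_\rho v|\le C\rho^{\kappa'}$. Therefore
\[
|\Hc v(t,\mu)-\Hc v(t',\mu')|\le C\rho^{\kappa'}+C\rho^{-2}\big(|t-t'|+\|\mu-\mu'\|\big).
\]
Optimizing in $\rho$, and using that $\Hc v$ is bounded, gives (iii) with $\vartheta=\kappa'/(2+\kappa')$.
\end{proof}

\section{Proofs for stochastic control with partial observation}\label{s:appproof}

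\begin{proof}[Proof of Theorem~\ref{thm:app}]
Take $k=d+4$. The data are continuous and have $k+3$ bounded derivatives in $x$, so by interpolation their derivatives up to order $k+2$ are jointly continuous. The linear derivatives $f'=f_0(\cdot,a)$ and $g'=g_0$ do not depend on $\mu$, and their exponential decay gives Assumption~\ref{ass}(ii). Assumption~\ref{ass}(iii) follows from the compactness of $A$.
\end{proof}

In the example, two strategies are optimal at $\mu_{0,0}$, and the tie persists along the whole orbit. For $\iota>0$ the partial gradient distinguishes the two strategies. Since it is continuous, there are nearby measures at which they are mixed, and \eqref{eq:pointwise} then forces a partial Hessian of order one.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Assumption~\ref{ass} holds. Let $\theta=T-t$, and for a control $(a_s,\phi_s)$ let $y_s=\int_0^sa_u\,du$. We have $J(t,\mu,\alpha)=\la p_0,\mu\ra$, where
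\begin{align*}p_0(x)=\E\int_0^\theta\Big(&-4e^{-2s-y_s}\cos(x_1+W^1_s-\phi^1_s)-4e^{-2s+y_s}\cos(x_2+W^2_s-\phi^2_s)\\
&+e^{-8s-4y_s}\sin(2x_1+2W^1_s)\Big)\,ds.
\end{align*}
Let $p^\pm$ be this function for $a\equiv\pm1$ and $\phi=W$. Let $\chi(p)$ denote the coefficient of $\sin2x_1$ in the Fourier series of $p$. Then $\chi(p^\pm)=\int_0^\theta e^{-10s\mp4s}ds$, and these two numbers differ.

\medskip
{\it Step 1: Reachable gradients.} At $\mu_{\eta,\iota}$, every minimizing sequence satisfies $\phi-W\to0$ in measure on $\T^2$. Thus no $p\in\pa v(t,\mu_{\eta,\iota})$ has a $\sin x_1$ component, and Lemma~\ref{lem:v}(ii) gives
\begin{equation}\label{eq:chi}
\iota\,\chi(p)=\nabla v(t,\mu_{\eta,\iota})\cdot e_1\qquad\text{for all }p\in\pa v(t,\mu_{\eta,\iota}).
\end{equation}
At $\tau_z\mu_{\eta,0}$ the best choice is $\phi=z+W$, and the cost is then $-\E\int_0^\theta e^{-2s}(\cosh y_s-\eta\sinh y_s)\,ds$. Since $|y_s|\le s$,
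\[
v(t,\tau_z\mu_{\eta,0})=-\int_0^\theta e^{-2s}\cosh s\,ds-|\eta|I,\qquad I:=\int_0^\theta e^{-2s}\sinh s\,ds.
\]
Hence $\Hc v(t,\mu_{0,0})=0$, and there is no linear derivative at $\mu_{0,0}$. For $\eta>0$, minimizing sequences at $\mu_{\pm\eta,0}$ satisfy $y_s\to\mp s$, so $\pa v(t,\mu_{\pm\eta,0})=\{p^\mp\}$.

At $\mu_{0,0}$, minimizing sequences satisfy $\sup_{s\le\theta}|y_s-s\operatorname{sgn}y_h|\to0$ in probability, for each fixed $h\in(0,\theta)$. The sign of $y_h$ is independent of $W_s-W_h$ for $s\ge h$. Replacing $W_s$ by $W_s-W_h$ in the last term of $p_0$, and discarding the times $s<h$, causes an error $O(\sqrt h)$. Letting $h\to0$, we find that $\pa v(t,\mu_{0,0})$ is contained in the segment $[p^-,p^+]$. It contains both endpoints.

\medskip
{\it Step 2: Reaching the midpoint.} Let $\bar p=(p^++p^-)/2$ and $\eta\in(0,1/4)$. By Lemma~\ref{lem:v}(iv) and \eqref{eq:chi}, for small $\iota\in(0,\eta)$ the continuous function
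\[
\eta'\mapsto\iota^{-1}\nabla v(t,\mu_{\eta',\iota})\cdot e_1-\chi(\bar p)
\]
has opposite signs at $\eta'=\pm\eta$. Hence there are $(\eta_n,\iota_n)\to(0,0)$ such that $\chi=\chi(\bar p)$ on $\pa v(t,\mu_n)$, where $\mu_n=\mu_{\eta_n,\iota_n}$. Since $\chi$ is injective on $[p^-,p^+]$, Lemma~\ref{lem:v}(iv) shows that $\pa v(t,\mu_n)$ converges to $\{\bar p\}$.

\medskip
{\it Step 3: Using the equation.} For $p=\frac{1+\varsigma}2p^++\frac{1-\varsigma}2p^-$ with $|\varsigma|\le1$, a direct computation gives
\[
\min_{A}K(\cdot,\mu_{0,0},p,M)=\frac12\Tr M+c_0-|\varsigma|I,\qquad c_0:=-1+2\int_0^\theta e^{-2s}\cosh s\,ds.
\]
The function $v(\cdot,\mu_{0,0})$ is smooth, and \eqref{eq:pointwise} gives $-\pa_tv(t,\mu_{0,0})=c_0-I$. The functions $v(\cdot,\mu_n)$ converge to it and are uniformly semiconcave near $t$, so $-\pa_t^-v(t,\mu_n)\to c_0-I$. On the other hand, \eqref{eq:pointwise} and Step 2 give
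\[
-\pa_t^-v(t,\mu_n)=\frac12\Tr\Hc v(t,\mu_n)+c_0+o(1).
\]
Therefore $\Tr\Hc v(t,\mu_n)\to-2I$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCEQTZ} E. Bayraktar, H. Cheung, I. Ekren, J. Qiu, H. M. Tai and X. Zhang, \emph{Viscosity solutions of fully second-order HJB equations in the Wasserstein space}, arXiv:2501.01612.

\bibitem{BEHZ1} E. Bayraktar, I. Ekren, X. He and X. Zhang, \emph{Comparison for semi-continuous viscosity solutions for second order PDEs on the Wasserstein space}, arXiv:2504.18697.

\bibitem{BEHZ2} E. Bayraktar, I. Ekren, X. He and X. Zhang, \emph{A comparison principle for Wasserstein PDEs with state- and law-dependent common noise}, arXiv:2606.04377.

\bibitem{BEZ} E. Bayraktar, I. Ekren and X. Zhang, \emph{Comparison of viscosity solutions for a class of second-order PDEs on the Wasserstein space}, arXiv:2309.05040.

\bibitem{Caf} L. A. Caffarelli, \emph{Interior a priori estimates for solutions of fully non-linear equations}, Ann. of Math. 130 (1989), 189--213.

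\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, \emph{The Master Equation and the Convergence Problem in Mean Field Games}, Princeton University Press, 2019.

\bibitem{CS} P. Cardaliaguet and P. E. Souganidis, \emph{Regularity of the value function and quantitative propagation of chaos for mean field control problems}, NoDEA Nonlinear Differential Equations Appl. 30 (2023).

\bibitem{CTQ} H. Cheung, H. M. Tai and J. Qiu, \emph{Viscosity solutions of a class of second order Hamilton--Jacobi--Bellman equations in the Wasserstein space}, arXiv:2312.10322.

\bibitem{CG} Y. T. Chow and W. Gangbo, \emph{A partial Laplacian as an infinitesimal generator on the Wasserstein space}, J. Differential Equations 267 (2019), 6065--6117.

\bibitem{CTT} J. Claisse, D. Talay and X. Tan, \emph{A pseudo-Markov property for controlled diffusion processes}, SIAM J. Control Optim. 54 (2016), 1017--1029.

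\bibitem{DJS} S. Daudin, J. Jackson and B. Seeger, \emph{Well-posedness of Hamilton--Jacobi equations in the Wasserstein space: non-convex Hamiltonians and common noise}, arXiv:2312.02324.

\bibitem{dFS} F. de Feo and A. \'Swi\k{e}ch, \emph{Optimal control of stochastic delay differential equations: optimal feedback controls}, J. Differential Equations 420 (2025).

\bibitem{ES} L. C. Evans and C. K. Smart, \emph{Everywhere differentiability of infinity harmonic functions}, Calc. Var. Partial Differential Equations 42 (2011), 289--299.

\bibitem{GMS} W. Gangbo, S. Mayorga and A. \'Swi\k{e}ch, \emph{Finite dimensional approximations of Hamilton--Jacobi--Bellman equations in spaces of probability measures}, SIAM J. Math. Anal. 53 (2021), 1320--1356.

\bibitem{Kry} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{Kry2} N. V. Krylov, \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}, Reidel, 1987.

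\bibitem{Lions} P.-L. Lions, \emph{Viscosity solutions of fully nonlinear second-order equations and optimal stochastic control in infinite dimensions. Part I: The case of bounded stochastic evolutions}, Acta Math. 161 (1988), 243--278.

\bibitem{RS} M. Rosestolato and A. \'Swi\k{e}ch, \emph{Partial regularity of viscosity solutions for a class of Kolmogorov equations arising from mathematical finance}, J. Differential Equations 262 (2017), 1897--1930.

\bibitem{SY} H. M. Soner and Q. Yan, \emph{Viscosity solutions for McKean--Vlasov control on a torus}, SIAM J. Control Optim. 62 (2024), 903--923.

\bibitem{SW} A. \'Swi\k{e}ch and L. Wessels, \emph{Finite dimensional projections of HJB equations in the Wasserstein space}, arXiv:2408.07688.

\bibitem{Wang} L. Wang, \emph{On the regularity theory of fully nonlinear parabolic equations: II}, Comm. Pure Appl. Math. 45 (1992), 141--178.

\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

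\end{thebibliography}

\end{document}
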